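# Maximal Cost-Bounded Reachability on Continuous-Time Markov Decision Processes with Few Readings of the Accumulated Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal schedulers for cost-bounded reachability on a continuous-time Markov decision process (CTMDP) consult the accumulated cost at every decision. We ask how many such readings a run needs if a loss $\epsilon$ in probability is tolerated and the scheduler otherwise sees only states and actions. Suppose that there are $k$ costs with positive bounds, and that for each cost the positive mean costs of a step differ by a factor of at most $K$. Put $N=(k/\epsilon)\ln(Kk/\epsilon)$. Firstly, we prove that $O(N^2\ln^2N)$ readings suffice, whatever the number of states and the size of the bounds. Secondly, for a single cost, such as time, we reduce this to $O(\epsilon^{-2}\ln(K/\epsilon)\ln^6N)$. Thirdly, for small $\epsilon$ and $K\ge(k/\epsilon)^{40}$, we prove a lower bound. It matches the upper bounds up to powers of $\ln N$ in three cases: for $k=1$, for fixed $k\ge2$ with $\ln K=O(\epsilon^{1-k})$, and for $k\ge(1+\log_2\ln K)^2$. All results hold for both early and late schedulers.

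## 1 Introduction

A continuous-time Markov decision process combines exponentially distributed delays, probabilistic branching and non-deterministic choice. The choices are made by a *scheduler*. An *early* scheduler chooses on entering a state, and a *late* scheduler chooses on leaving it [11]. If $k$ resources are consumed at constant rates in each state, a basic task is to maximize the probability of reaching a goal before any of them runs out. Fu [8] proved that the maximum is attained by a *cost-positional* scheduler, whose decision depends on the current state and the vector of accumulated costs.

Such a scheduler measures its consumption at every jump. In this paper, we ask how many of these measurements are needed. We let a scheduler see all states and actions, and allow it to read the accumulated cost at most $r$ times, at jumps of its own choosing.

Earlier work treats the two extreme cases. For $r=0$ one obtains the time-abstract schedulers, studied by Baier *et al.* [2], Brázdil *et al.* [4] and Rabe and Schewe [13]. They are strictly weaker than timed schedulers, even when all exit rates are equal [2]. For unrestricted $r$ and a time bound, there are optimal schedulers with finitely many switching points [14] and approximately optimal piecewise-constant ones [7, 12]. These results do not limit the number of readings, since the scheduler has to find out when a switching point has passed. Butkova *et al.* [5] approach the timed optimum with time-abstract schedulers on a uniformized model. There the added jumps serve as a clock, and the resulting scheduler on the original model is timed.

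Related questions in stochastic optimization concern adaptivity gaps [6] and rounds of adaptivity [1]. For CTMDPs, we know of no earlier bound that improves on reading after every step that incurs a cost. The number of such steps grows linearly with the cost bounds.

**Our Contribution.** Let $\mathrm{Read}(k,K,\epsilon)$ be the number of readings needed, in the worst case, to come within $\epsilon$ of the optimum on instances with $k$ costs and *spread* at most $K$ (Definition 2). One may take for $K$ the largest ratio between two positive mean step costs of the same resource. One may also take the largest cost bound times Fu's Lipschitz constant $\mathbf E_{\max}/\mathbf w_{\min}$. Throughout, $K\ge1$, $0<\epsilon\le1/3$ and
$$N:=\frac k\epsilon\ln\frac{Kk}{\epsilon}.$$
We prove
$$\mathrm{Read}(k,K,\epsilon)=O(N^2\ln^2N),\qquad \mathrm{Read}(1,K,\epsilon)=O\big(\epsilon^{-2}\ln(K/\epsilon)\ln^6N\big).$$
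In particular, on any fixed CTMDP the number of readings stays bounded as the cost bounds grow.

For sufficiently small $\epsilon$ and $K\ge(k/\epsilon)^{40}$, we also prove a lower bound. It determines $\mathrm{Read}$ as follows, up to powers of $\ln N=O(\ln(k/\epsilon)+\ln\ln K)$.

| Case | $\mathrm{Read}(k,K,\epsilon)$ |
|---|---|
| $k=1$ | $\epsilon^{-2}\ln K$ |
| fixed $k\ge2$ and $\ln K=O(\epsilon^{1-k})$ | $\epsilon^{-2}\ln^2K$ |
| $k\ge(1+\log_2\ln K)^2$ | $k^2\epsilon^{-2}\ln^2K$ |

For the upper bounds, we run a good scheduler on invented sojourn times. These have almost exactly the right distribution, yet their accumulated cost follows the true cost. Steering a process by hidden information without changing its law is an idea familiar from Kyle's model of insider trading [10] and from posterior matching [15]. We realize it for exponential steps of arbitrary sizes and directions by deconvolving a Gaussian density.

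For the lower bound, the CTMDP asks the scheduler to report its consumption and uses the cost bounds to audit the reports. Random audits [3] and joint tests of many reports [9] are classical in mechanism design. With several costs, the audits can operate on several time scales.

**Structure of the Paper.** Section 2 gives the definitions. Section 3 shows how to simulate, with few readings, a scheduler that keeps a safety margin. Sections 4 and 5 create such margins for $k$ costs and for one cost. Section 6 proves the lower bound, and Section 7 concludes. Three lemmas are proved in the appendices.

## 2 Continuous-Time Markov Decision Processes

Products, quotients and inequalities of vectors are taken coordinatewise. A dot denotes the inner product and $\|\cdot\|$ the Euclidean norm. We write $f^+=\max\{f,0\}$ and $f^-=\max\{-f,0\}$. The *distance* of two probability measures is their total variation distance. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless $k$ is said to be fixed.

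### 2.1 The Model

We use the model of [8].

**Definition 1.** A *CTMDP* consists of finite sets $L$ of states and $Act$ of actions, rates $\mathbf R:L\times Act\times L\to\mathbb R_{\ge0}$ and unit costs $\mathbf w:L\times Act\to\mathbb R^k_{\ge0}$. An action $a$ is *enabled* at $s$ if $\mathbf E(s,a):=\sum_{s'}\mathbf R(s,a,s')>0$. Every state has an enabled action. The CTMDP is *locally uniform* if $\mathbf E(s,a)$ and $\mathbf w(s,a)$ do not depend on the enabled action $a$.

Under action $a$, the process stays in $s$ for an exponential time with rate $\mathbf E(s,a)$ and pays $\mathbf w(s,a)$ per time unit. It then jumps to $s'$ with probability $\mathbf R(s,a,s')/\mathbf E(s,a)$. We call this a *step*. An early scheduler chooses $a$ before the sojourn, as a measurable function of the history. A late scheduler, defined only on locally uniform CTMDPs, chooses $a$ at the end of the sojourn.

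Put $\mathbf m(s,a):=\mathbf w(s,a)/\mathbf E(s,a)$. The $j$-th step lasts $X_j/\mathbf E(s_j,a_j)$ and costs $X_j\mathbf m_j$, where $\mathbf m_j=\mathbf m(s_j,a_j)$ and the $X_j$ are independent $\mathrm{Exp}(1)$ variables. A quantity attached to step $j$ is *predictable* if it is determined before $X_j$ is drawn. The vector $\mathbf m_j$ is predictable for both kinds of scheduler, which lets us treat them together.

An *instance* consists of a CTMDP, an initial state, a goal set $G\subseteq L$ and a bound $\mathbf c\in\mathbb R_{>0}^k$. A run *succeeds* if it reaches $G$ with accumulated cost at most $\mathbf c$. We write $V$ for the supremum of the success probability over schedulers of the kind considered.

Schedulers may use a private random seed. For any event, some value of the seed does at least as well as the average, so the seed can always be fixed afterwards.

**Definition 2.** Let $\mu_i$ be the least positive value of $\mathbf m(s,a)_i$, or $1$ if there is none. Put $\kappa_i:=\max_{s,a}\mathbf m(s,a)_i/\mu_i$ and $\Lambda_i:=c_i/\mu_i$. The instance has *spread at most $K$* if $\min\{\kappa_i,\Lambda_i\}\le K$ for every $i$.

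### 2.2 Schedulers with Few Readings

**Definition 3.** An *$r$-reading scheduler* observes the sequence of states and actions. At the beginning or end of a sojourn it may request the accumulated cost vector, at most $r$ times on every run. Its requests and actions are measurable functions of what it has observed. It has no other access to time or cost.

We denote by $\mathrm{Read}(k,K,\epsilon)$ the least $r$ such that every instance with $k$ costs and spread at most $K$ has an $r$-reading scheduler with success probability at least $V-\epsilon$. There is an early and a late version of this number, and our bounds apply to both.

### 2.3 Two Estimates

**Lemma 1.** *Let $X_j$ be $\mathrm{Exp}(1)$ conditionally on the past, and let $\alpha_j$ be predictable with $\sum_j\alpha_j^2\le v^2$ surely, where $v>0$. Then for $t>0$,*
$$\Pr\Big(\max_n\Big|\sum_{j\le n}\alpha_j(X_j-1)\Big|>2tv\Big)\le3e^{-t}.$$

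To *feed* a scheduler $D$ with numbers $Z_j$ is to let it choose the actions while telling it that step $j$ lasted $Z_j/\mathbf E(s_j,a_j)$. The history that $D$ sees is the *fed run*.

**Lemma 2.** *Let $D$ be deterministic and consider a bounded number of steps. Let $\delta_j\ge0$ be predictable functions of the history with $\sum_j\delta_j^2\le\eta^2$ surely. If $D$ is fed with $(1+\delta_j)X_j$, then the law of the fed run is within distance $\eta/2$ of the law of an ordinary run of $D$.*

## 3 Simulating a Scheduler with Few Readings

In this section, we show that a safety margin can be exchanged for readings. Below we fix an instance.

**Definition 4.** An *$R$-plan* is a scheduler with full access to the history and the following additional structure.

1. It stops on reaching $G$, may give up before any step, and stops within a fixed number of steps.
2. It predictably *marks* at most $R$ steps, each with $\mathbf m_j\ne\mathbf0$. The marked steps cut the unmarked ones into *blocks* $0,1,\dots$, which may be empty.
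3. At the start of block $b$ it fixes a *scale* $\boldsymbol\sigma_b\in\mathbb R_{>0}^k$. The scales are non-decreasing, and $\sum_{j\in\text{block }b}\|\mathbf m_j/\boldsymbol\sigma_b\|^2\le1$.

The *$\gamma$-value* of the plan is the probability that it reaches $G$ with accumulated cost at most $\mathbf c-\gamma\boldsymbol\sigma$, where $\boldsymbol\sigma$ is the scale of the last block.

The simulation extracts invented sojourn times from a hidden Gaussian vector. After a reading, it puts the true noise back in their place. Extraction is described by the operator
$$(\mathcal T_{\mathbf u}f)(\mathbf x):=f(\mathbf x-\mathbf u)+\mathbf u\cdot\nabla f(\mathbf x-\mathbf u)$$
on Schwartz functions on $\mathbb R^k$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^k$.

**Lemma 3.**

(a) *$\int_0^\infty e^{-y}(\mathcal T_{\mathbf u}f)(\mathbf x-(y-1)\mathbf u)\,dy=f(\mathbf x)$.*

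(b) *If $p\ge1$ and $\sum_{j\le n}\|\mathbf u_j\|^2\le1/(4p)$, then $f=\mathcal T_{\mathbf u_n}\cdots\mathcal T_{\mathbf u_1}\varphi$ satisfies $\int f^-\le2^{2-p}$.*

Part (a) says that $\mathcal T_{\mathbf u}$ undoes convolution with the law of $(X-1)\mathbf u$. The bound in part (b) depends neither on $n$ nor on $k$.

**Theorem 1.** *Let $R,p\ge1$. If an $R$-plan has $8p$-value $v$, then some $2R$-reading scheduler succeeds with probability at least $v-25kR^22^{-p}$.*

*Proof.* We may assume that the plan is deterministic. The new scheduler feeds it with numbers $Y_j$. It also keeps a private vector $\boldsymbol\zeta_b$, where $\boldsymbol\zeta_0$ has density $\varphi$.

At a marked step, the scheduler reads the cost before and after the sojourn. This determines $X_j$, and it sets $Y_j:=X_j$.

Number the steps of block $b$ as $1,\dots,n$, where $n$ is random. Put
$$\mathbf u_j:=\frac{\mathbf m_j}{2\sqrt p\,\boldsymbol\sigma_b},\qquad f_0:=\varphi,\qquad f_j:=\mathcal T_{\mathbf u_j}f_{j-1},\qquad \mathbf z_0:=\boldsymbol\zeta_b .$$
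The scheduler draws $Y_j$ from the density proportional to
$$e^{-y}f_j^+(\mathbf z_{j-1}-(y-1)\mathbf u_j)\qquad(y\ge0) \tag{1}$$
and sets $\mathbf z_j:=\mathbf z_{j-1}-(Y_j-1)\mathbf u_j$. By Lemma 3(a), the integral of (1) is at least $f_{j-1}(\mathbf z_{j-1})$, which is almost surely positive by induction. At the end of the block, put
$$\boldsymbol\zeta_{b+1}:=\mathbf z_n+\sum_j(X_j-1)\mathbf u_j=\boldsymbol\zeta_b+\sum_j(X_j-Y_j)\mathbf u_j. \tag{2}$$
If a marked step follows, the readings give $\sum_jX_j\mathbf m_j$, so the scheduler knows $\boldsymbol\zeta_{b+1}$. After the last block, (2) is used only in the analysis. At most $2R$ readings are made.

**The law of the fed run.** Let $\xi_b$ be the fed run up to the start of block $b$. If $B$ is the last block, let $\xi_{B+1}$ be the whole fed run, and keep $(\xi_b,\boldsymbol\zeta_b)$ constant from then on. These pairs form a Markov chain. Let $\mathbb P_b$ be the law that $\xi_b$ has in an ordinary run of the plan. We claim that
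$$\text{the law of }(\xi_b,\boldsymbol\zeta_b)\text{ is within distance }b\,2^{2-p}\text{ of }\mathbb P_b\otimes\varphi. \tag{3}$$

By induction, it suffices to fix $\xi_b$, give $\boldsymbol\zeta_b$ the density $\varphi$, and show that one transition causes an error of at most $2^{2-p}$. Consider the reference measure under which the following are independent:

- the vector $\boldsymbol\zeta_b$;
- an ordinary continuation $\xi_{b+1}$ of $\xi_b$;
- the true variables $X_j$ of the block.

The actual law differs from it only in the conditional laws (1). By the lower bound on their normalizing constants, its density with respect to the reference measure telescopes and is at most $f_n^+(\mathbf z_n)/\varphi(\boldsymbol\zeta_b)$.

Let $\mathbb S$ be the signed measure with density $f_n(\mathbf z_n)/\varphi(\boldsymbol\zeta_b)$. For fixed $\xi_{b+1}$, the number $n$ and the vectors $\mathbf u_j$ are fixed, and $\mathbf z_n$ is a translate of $\boldsymbol\zeta_b$. So under $\mathbb S$, given $\xi_{b+1}$, the vector $\mathbf z_n$ has signed density $f_n$.

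By (2) and Lemma 3(a), the image of $\mathbb S$ under $(\xi_{b+1},\boldsymbol\zeta_{b+1})$ is exactly the product of the ordinary law of the continuation with $\varphi$. By Lemma 3(b), the negative part of $\mathbb S$ has mass at most $2^{2-p}$. Hence every event $A$ has actual probability at most $\mathbb S(A)+2^{2-p}$. This proves (3).

**The true cost.** A standard Gaussian variable exceeds $2\sqrt p$ in absolute value with probability at most $2^{-p}$. By (3), the event $\|\boldsymbol\zeta_b\|_\infty>2\sqrt p$ therefore has probability at most $(k+4b)2^{-p}$. Suppose that it occurs for no $b\le R+1$. By (2) and summation by parts, the true cost minus the fed cost equals
$$2\sqrt p\Big(\boldsymbol\sigma_B\boldsymbol\zeta_{B+1}-\boldsymbol\sigma_0\boldsymbol\zeta_0-\sum_{b=1}^B(\boldsymbol\sigma_b-\boldsymbol\sigma_{b-1})\boldsymbol\zeta_b\Big)\le8p\,\boldsymbol\sigma_B .$$
Again by (3), the fed run reaches $G$ with cost at most $\mathbf c-8p\boldsymbol\sigma_B$ with probability at least $v-4(R+1)2^{-p}$. The error terms add up to at most $25kR^22^{-p}$. ∎

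## 4 An Upper Bound for Several Costs

In this section, we construct a plan with few marks. Below, and in Section 5, we fix an instance with spread at most $K$ and put
$$\eta:=\epsilon/7,\qquad \Phi:=2K^2(k/\eta)^4 .$$
We first obtain an initial margin $\mathbf g$ that is comparable, up to the factor $\Phi$, with the total fluctuation of the cost. The Lipschitz bound of [8] also gives a margin, but that margin does not grow with $\mathbf c$.

**Lemma 4.** *There are a vector $\mathbf g\in\mathbb R^k_{>0}$ and a deterministic scheduler $D_0$, which may give up and stops within a fixed number of steps, such that:*

1. *with probability at least $V-\frac72\eta$, it reaches $G$ with cost at most $\mathbf c-\mathbf g$;*
2. *on every run, $\sum_jm_{j,i}^2\le(\Phi g_i)^2$ for all $i$.*

*Proof.* Choose a deterministic scheduler $D$ and a number $n^*$ such that $D$ succeeds within $n^*$ steps with probability at least $V-\eta$. Stop it at $G$ or after $n^*$ steps. Say that step $j$ *charges* cost $i$ if $m_{j,i}>0$, and put $n_i:=k\Lambda_i/\eta$. Let $D$ also give up before a step that would make the number of steps charging some $i$ exceed $n_i$, and before a step with $m_{j,i}>c_ikn_i/\eta$ for some $i$.

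On a successful run, the variables $X_j$ of the steps charging $i$ sum to at most $\Lambda_i$. Their number is thus bounded by a Poisson variable of mean $\Lambda_i$. By Markov's inequality, the first rule loses at most $\eta$ in total. A step with $m_{j,i}>c_ikn_i/\eta$ stays within $c_i$ with probability at most $\eta/(kn_i)$. So the second rule loses at most a further $\eta$.

Put $h_i:=\eta/\sqrt{kn_i}$ and $g_i:=c_ih_i/(1+h_i)$. Let $\delta_j$ be the largest $h_i$ over the costs charged by step $j$, or $0$ if there is none. Then $\sum_j\delta_j^2\le\sum_in_ih_i^2=\eta^2$. Let $D_0$ feed $D$ with $(1+\delta_j)X_j$. If the fed run succeeds, the true $i$-th cost is at most $c_i/(1+h_i)=c_i-g_i$. Lemma 2 gives the first assertion.

If $n_i<1$, no step charges $i$. Otherwise $g_i\ge c_ih_i/2$, and
$$\frac{(\sum_jm_{j,i}^2)^{1/2}}{g_i}\le\frac{2\sqrt k\,n_i}{\eta}\min\Big\{\frac{\kappa_i}{\Lambda_i},\frac{kn_i}\eta\Big\}=2\min\Big\{\frac{k^{3/2}\kappa_i}{\eta^2},\frac{k^{7/2}\Lambda_i^2}{\eta^4}\Big\}\le\Phi.\qquad∎$$

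We now let the margin grow during the run by slightly overstating every sojourn. A larger margin allows longer blocks.

**Theorem 2.** $\mathrm{Read}(k,K,\epsilon)=O(N^2\ln^2N)$.

*Proof.* Let $p:=\lceil C\ln N\rceil$ for an absolute constant $C$, and put
$$\gamma:=8p,\qquad\Psi:=k\ln(1+k\Phi),\qquad R:=\lceil10^5(\gamma\Psi/\eta)^2\rceil,\qquad\rho:=\eta/\sqrt{2R}.$$
Then $R=O(p^2N^2)$. For large $C$ we have $25kR^22^{-p}\le\eta$.

The plan feeds $D_0$ with $(1+\delta_j)X_j$, where $\delta_j$ is defined as follows. At the start of block $b$, put
$$\mathbf g_b:=\mathbf g+\sum_{j\text{ before block }b}\delta_jX_j\mathbf m_j,\qquad\boldsymbol\sigma_b:=\mathbf g_b/\gamma .$$
For each subsequent step, up to and including the next marked one, put
$$\alpha_j:=\min\{1,\|\mathbf m_j/\boldsymbol\sigma_b\|\},\qquad\delta_j:=\rho\alpha_j .$$
Mark the first step at which the sum of the $\alpha_j^2$ since the last mark reaches $1$. Over a block and its closing mark, this sum lies in $[1,2)$. The plan gives up after the $R$-th mark, so it is an $R$-plan. For the analysis, we let $D_0$ continue beyond that point with $\delta_j=0$.

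We have $\sum_j\delta_j^2\le2R\rho^2=\eta^2$. By Lemmas 2 and 4, the fed run reaches $G$ with cost at most $\mathbf c-\mathbf g$ with probability at least $V-4\eta$. In that case the true cost is at most $\mathbf c-\gamma\boldsymbol\sigma_b$ for every block $b$. It remains to show that $R$ marks occur with probability at most $2\eta$.

**The margin cannot grow much.** By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_j\delta_jX_jm_{j,i}=\mathbb E\sum_j\delta_jm_{j,i}\le\eta\Phi g_i .$$
By Markov's inequality, with probability at least $1-\eta$ we have $\mathbf g_b\le(1+k\Phi)\mathbf g$ for all $b$. Then
$$\sum_i\ln(g_{b,i}/g_i)\le\Psi. \tag{4}$$

**Many marks make it grow.** Let $W_b:=\sum\alpha_j^2X_j$, summed over block $b$ and its closing mark. Since $\|\mathbf m_j/\boldsymbol\sigma_b\|_1\ge\alpha_j$,
$$\prod_i\frac{g_{b+1,i}}{g_{b,i}}\ge1+\sum_i\frac{g_{b+1,i}-g_{b,i}}{g_{b,i}}\ge1+\frac\rho\gamma W_b .$$
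Call block $b$ *poor* if it is closed by a mark and $W_b\le1/50$. The products of the factors $(1+50\alpha_j^2)e^{-50\alpha_j^2X_j}$ form a martingale of mean one. Over a poor block and its mark, the product is at least $51/e$. So a block is poor with conditional probability at most $e/51<1/16$. At least half of the first $R$ blocks are therefore poor with probability at most $2^R16^{-R/2}\le\eta$.

If $R$ marks occur and fewer than half of these blocks are poor, then
$$\sum_i\ln\frac{g_{R,i}}{g_i}\ge\frac R2\ln\Big(1+\frac\rho{50\gamma}\Big)\ge\frac{\eta\sqrt R}{200\sqrt2\,\gamma}>\Psi,$$
which contradicts (4). Hence the plan has $\gamma$-value at least $V-6\eta$, and Theorem 1 completes the proof. ∎

## 5 An Upper Bound for a Single Cost

The proof of Theorem 2 pays for the overstatement at every scale, although only the last few scales contribute noticeably to the margin. For one cost we can avoid this. Rejection sampling gives the fed run exactly the right law, and old rejections become harmless as the scale grows.

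**Theorem 3.** $\mathrm{Read}(1,K,\epsilon)=O(\epsilon^{-2}\ln(K/\epsilon)\ln^6N)$.

*Proof.* Take $g$ and $D_0$ from Lemma 4. Let $p:=\lceil C\ln N\rceil$ and $\gamma:=8p$, and put
$$B:=\lceil(500p^3/\eta)^2\rceil,\quad\rho:=\frac{64p}B,\quad M:=2^{p/2}B,\quad F:=2+\lceil\log_2(\gamma\Phi)\rceil,\quad R:=BF .$$
Then $R$ has the order claimed, and $v:=\rho\sqrt{2B}\le\eta/(5p^2)$. For a large absolute constant $C$,
$$2B^3\le2^p,\qquad F(12e^{-p}+2^{-p/2})\le\eta,\qquad25R^22^{-p}\le\eta. \tag{5}$$

**Epochs and marks.** We divide the run into *epochs* with scales $\tau_0:=g/\gamma,\tau_1,\dots$. In epoch $e$, put $\alpha_j:=\min\{1,m_j/\tau_e\}$ and $\delta_j:=\rho\alpha_j$. Mark a step when the sum of the $\alpha_j^2$ reaches $1$, counting from the last mark or from the start of the epoch, whichever is later. An epoch ends in one of two ways.

- It is *completed* by its $B$-th mark. Then $\tau_{e+1}:=2\tau_e$.
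- A *large* step, one with $m_j>M\tau_e$, is about to be taken. This step opens the next epoch, with $\tau_{e+1}:=2m_j/M$, and is marked.

Each block gets the scale of its epoch. The scale at least doubles from one epoch to the next, and by Lemma 4 it never exceeds $2\Phi g$. So there are at most $F$ epochs and at most $R$ marks. In every epoch, $\sum\alpha_j^2\le2B$ and $m_j\le M\tau_e\alpha_j$. In a completed epoch, $\sum\alpha_j^2\ge B$.

**The fed numbers.** The variable $(1+\delta_j)X_j$ has density $\lambda_j(z)e^{-z}$, where
$$\lambda_j(z):=\frac1{1+\delta_j}\exp\Big(\frac{\delta_jz}{1+\delta_j}\Big).$$
Each epoch starts *intact*, with a number $A:=1$. At step $j$ of an intact epoch, the plan proposes $z=(1+\delta_j)X_j$ and accepts it as $Z_j$ with probability $\min\{1,1/(A\lambda_j(z))\}$. A rejection makes the epoch *broken*. At a rejection, and at all later steps of that epoch, $Z_j$ is drawn from the density proportional to $e^{-z}(1-A\lambda_j(z))^+$. In all cases the plan feeds $D_0$ with $Z_j$ and replaces $A$ by $\min\{1,A\lambda_j(Z_j)\}$.

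The epochs and the values of $A$ are functions of the fed run. We claim that $A$ is the conditional probability, given the fed past, that the current epoch is intact. If this holds before step $j$, then the event that the epoch stays intact and $Z_j=z$ has conditional density $e^{-z}\min\{1,A\lambda_j(z)\}$. The remaining mass has density $e^{-z}(1-A\lambda_j(z))^+$. These add up to $e^{-z}$, so $Z_j$ is $\mathrm{Exp}(1)$ given the fed past and the claim is preserved. Given the fed past, actions and successor states carry no further information about rejections.

Thus the fed run has exactly the law of a run of $D_0$. The status of a finished epoch has no further influence on the fed run. Hence, given the *whole* fed run, an epoch is broken with probability $1-A$, where $A$ is its final value.

**The margin.** Apply Lemma 1 four times for each epoch, twice to the $Z_j$ and twice to the $X_j$. By (5), with probability at least $1-\eta$ the following hold in every epoch $e$:

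1. all partial sums of $\frac{\delta_j}{1+\delta_j}(Z_j-1)$ have absolute value at most $2pv$;
2. $|\sum m_j(Z_j-X_j)|\le4pM\sqrt{2B}\,\tau_e$;
3. $|\sum\alpha_j^2(X_j-1)|\le2p\sqrt{2B}\le B/2$;
4. if the epoch opens with a large step $j$, then $X_j\ge2^{-p/2}$.

The final value of $\ln A$ is the least sum of $\ln\lambda_j(Z_j)$ over a suffix of the epoch, the empty suffix included. Moreover $\ln\lambda_j(z)\ge\frac{\delta_j}{1+\delta_j}(z-1)-\delta_j^2/2$. So item 1, which is an event of the fed run, implies $1-A\le4pv+v^2/2\le5pv$. After discarding a further probability $5p^2v\le\eta$, we may assume that the last $p$ epochs are intact.

Let $E$ be the last epoch, and call $\sum m_j(Z_j-X_j)$ the *surplus*. Steps of intact epochs contribute non-negatively to it. If $E=0$, the surplus is non-negative and $g=\gamma\tau_0$.

Let $E\ge1$. If epoch $E-1$ was completed, then by item 3 it contributes at least $\rho\tau_{E-1}B/2=2\gamma\tau_E$. Otherwise, by item 4, the large step opening epoch $E$ contributes at least $\rho(M\tau_E/2)2^{-p/2}\ge2\gamma\tau_E$. By item 2 and (5), the epochs $e\le E-p$ together subtract at most
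$$8pM\sqrt{2B}\,2^{-p}\tau_E\le\gamma\tau_E .$$
So the surplus is at least $\gamma\tau_E$.

In both cases, a fed cost of at most $c-g$ implies a true cost of at most $c-\gamma\tau_E$. The plan has $\gamma$-value at least $V-6\eta$, and Theorem 1 applies. ∎

## 6 A Lower Bound

In this section, we construct instances that need many readings. Define
$$\Gamma(k,\epsilon):=\max_{\ell\in\{1,\dots,k\}}\Big(\frac{k}{2^{14}\ell^2\epsilon}\Big)^{\ell-1}.$$

**Theorem 4.** *There is an absolute constant $\epsilon_0>0$ such that, for all $k\ge1$, $\epsilon\le\epsilon_0$ and $K\ge(k/\epsilon)^{40}$,*
$$\mathrm{Read}(k,K,\epsilon)=\Omega\Big(\frac{k^2\ln K\cdot\min\{\ln K,\Gamma(k,\epsilon)\}}{\epsilon^2\ln^{10}N}\Big).$$
*The instance is locally uniform and has $\kappa_i,\Lambda_i\le K$ for all $i$. For $k=1$, its cost is time. The bound holds even if a reading reveals all past sojourn times.*

The proof occupies Sections 6.1–6.3, where $\epsilon_0$ is taken small enough without further comment. In the instance, the scheduler repeatedly reports its consumption and is rewarded for low reports. An audit may detect a report that is too low. Without a fresh reading, the scheduler has to overstate its consumption or risk the audit.

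### 6.1 The Construction

**Parameters.** The hypotheses give $K\ge N^{36}$. Let $H$ be the largest power of two with $N^{4(H+2)}\le K^{1/3}$. Then $\ln K/(48\ln N)\le H\le\ln K$.

Choose $\ell_0$ attaining $\Gamma$ such that $k/(2^{14}\ell_0^2\epsilon)>1$; if $\Gamma=1$, take $\ell_0=1$. Put
$$\ell:=\min\{\ell_0,1+\log_2H\},\quad P:=\lfloor k/\ell\rfloor,\quad a:=1000\epsilon/P,\quad\theta:=a/H,\quad\nu:=10^{-3}.$$
Let $T$ be the largest power of two with $T\le1/(4\ell a)$. Then $T>k/(2^{14}\ell^2\epsilon)>1$. Put $d_l:=\min\{H,T^l\}$ for $0\le l<\ell$, and $d:=d_{\ell-1}$. Thus $d\ge\min\{H,\Gamma\}$ and $d\ge2^{\ell-1}$. Next, put
$$\omega:=\min\Big\{\frac1{2\ell},\frac1{\sqrt P\ln(1/\epsilon)}\Big\},\qquad b:=\frac{\omega d}{2a}.$$
These definitions give
$$b\ge d,\qquad4\theta b\le\frac d{\ell H},\qquad\theta T\le\frac1{\ell H}. \tag{6}$$

Finally, let $q$ be the largest integer with $4q\ln q\le b/\sqrt d$. We have
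$$\frac{\sqrt{dP}}{4000\,\ell\,\epsilon\ln(1/\epsilon)}\le\frac b{\sqrt d}\le\frac N{4000}.$$
As $\sqrt d/\ell\ge2/3$, the integer $q$ exceeds any prescribed constant once $\epsilon_0$ is small. Since $\ell=O(\ln N)$, the number
$$r:=PHq^2/400$$
is at least of the order claimed in Theorem 4. We show that $r$ readings do not suffice.

**Phases and rounds.** We specify each step by its mean cost vector. This can be realized with exit rate $1$. For $k=1$ all means will be positive, so it can also be realized with unit cost $1$.

All cost bounds equal $K$. A run consists of $P$ *phases*. Each phase uses $\ell$ costs of its own, indexed by the *levels* $0,\dots,\ell-1$. Any remaining costs are zero.

A phase has $H$ *rounds*. For each level $l$, divide them into consecutive groups of $d_l$ rounds, called *nodes*. The nodes form a forest. Its leaves are single rounds, and its roots have $d$ rounds each. Write $|J|$ for the number of rounds of a node $J$. If $J$ is the $i$-th node of its level, where $i\ge1$, put $M_J:=K^{2/3}N^{4i}$.

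A round repeats the following two steps.

1. A *work step* has a single action. For every level, its mean in the cost of that level is $M_J$, where $J$ is the current node of that level.
2. A *report step* has mean $1$ in the cost of level $0$ and mean $0$ in the other costs. Its action is a *report* from $\nu\mathbb Z\cap[-2N^3,2N^3]$.

After each report, a coin ends the round with probability $q^{-2}$. The round ends in any case after $q^2$ reports. For round $t$, let $n_t$ be the number of work steps, $x_t$ the sum of $X_j-1$ over them, and $y_t$ the last report. Write $n(J),x(J),y(J)$ for the sums over a node.

**Audits and scores.** With probability $1/2$ a phase is not audited. Otherwise one node is audited, and node $J$ is chosen with probability $|J|/(\ell H)$. The choice is revealed only when the last round of $J$ ends, which is implemented by using the conditional probabilities at the ends of rounds. The audit is a chain of
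$$\lfloor K-M_J(n(J)+y(J))\rfloor$$
steps of mean $1$ in the cost of the level of $J$, after which the phase ends. As $M_J\le K/N^8$, the length of the chain lies in $[K/2,2K]$.

An audited phase has *score* $1$. An unaudited phase has score
$$1-\theta\sum_{I\text{ root}}\langle y(I)\rangle\in[1-\omega,1+\omega],$$
where $\langle y\rangle$ is the point of $[-2b,2b]$ nearest to $y$. The last jump of the last phase enters $G$ with probability $\min\{1,Z/4\}$, where $Z$ is the product of the scores. Otherwise it enters a sink. Both of these states loop with mean $1$ in the first cost.

The other states record the sequence of reports and coin outcomes and the position in the run. This is a finite, locally uniform CTMDP. All positive means lie in $[1,K]$, so $\kappa_i,\Lambda_i\le K$.

**The effect of the cost bounds.** Call a run *regular* if the $X_j$ of all work and report steps sum to at most $N^3$, and the cost of every audit chain is within $K^{2/3}$ of its length. The expected value of that sum is at most $2PHq^2\le\epsilon N^3/2$. By the inequalities of Markov and Chebyshev, under every scheduler a run is regular with probability at least $1-\epsilon$.

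On a regular run, every unaudited cost stays below $K$. If $J$ is audited, the corresponding cost ends at $K+M_J(x(J)-y(J))$, up to an error of at most $3M_J/N\le\nu M_J$. The error comes from earlier nodes, report steps, rounding and the chain. Therefore, on a regular run,
$$y(J)\ge x(J)+\nu\ \Longrightarrow\ \text{the audited cost is at most }K\ \Longrightarrow\ y(J)\ge x(J)-\nu. \tag{7}$$

We also need a tail estimate for a root $I$ that is played to its end. Given the round lengths, $x(I)$ is a sum of at most $dq^2$ centred exponential variables. So $\mathbb E\,x(I)=0$, and by (A1) in Appendix A, $U:=|x(I)|/(q\sqrt d)$ satisfies $\mathbb Ee^U\le2e$. If $|x(I)|>b$, then $U>4\ln q$ and hence $U\le e^{U/2}\le e^U/q^2$. Thus
$$\mathbb E\big[4|x(I)|\,\mathbf 1_{|x(I)|>b}\big]\le8e\sqrt d/q\le\nu d. \tag{8}$$

### 6.2 A Scheduler with Full Information

Consider the early scheduler that always reports the least point of $\nu\mathbb Z$ exceeding the current partial sum of the round by at least $\nu$. Then $x_t+\nu\le y_t\le x_t+2\nu$. On regular runs these reports are in the permitted range, and by (7) all cost bounds are met. We may therefore compute the scores with unrestricted reports, and obtain
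$$V\ge\mathbb E\min\{1,Z/4\}-\epsilon .$$

The scores are then independent. For a root $I$, the difference $\langle y(I)\rangle-x(I)$ has absolute value at most $2\nu d$ if $|x(I)|\le b$, and at most $3|x(I)|$ otherwise. By (8), $|\mathbb E\langle y(I)\rangle|\le3\nu d$. So each score has mean within $\frac32\nu a$ of $1$, and $\mathbb EZ\ge1-\frac32\epsilon$.

Let $u:=\ln(1/\epsilon)$. Applying $w^u\le e^{u(w-1)}$ and Hoeffding's lemma to each score gives
$$\mathbb EZ^u\le\exp\big(\tfrac32u\epsilon+\tfrac12Pu^2\omega^2\big)\le2 .$$
Hence $\mathbb E(Z/4-1)^+\le2\cdot4^{-u}\le\epsilon$, and
$$V\ge\tfrac14-2.4\,\epsilon. \tag{9}$$

### 6.3 Schedulers with Few Readings

Fix a deterministic $r$-reading scheduler, early or late, whose readings reveal the entire past. Put $\Delta_t:=y_t+\nu-x_t$, and let $\Delta(J)$ be the sum over a node. For each phase, let $W$ be its score if it is unaudited, and $\mathbf 1_{\Delta(J)\ge0}$ if $J$ is audited. By (7), the success probability is at most
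$$\tfrac14\,\mathbb E\prod W+\epsilon, \tag{10}$$
where the product is over the phases.

Consider one phase and condition on everything before it. Draw the sojourn times and coins for all $H$ rounds, and let the scheduler play them as if no audit were announced. The actual phase agrees with this *full play* up to the announcement, and the audit is independent of the full play. For a node $I$, let $\beta(I)$ be the sum of $|J|/(\ell H)$ over the nodes $J$ with $\Delta(J)<0$ in the subtree of $I$, including $I$ itself. Then
$$\mathbb EW=1-\tfrac12\sum_{I\text{ root}}\mathbb E\big[\theta(\langle y(I)\rangle-x(I))+\beta(I)\big]. \tag{11}$$

Call round $t$ *loose* if $\Delta_t\notin[0,1]$, and let $\lambda(I)$ count the loose rounds of $I$.

**Loose rounds are costly.** We claim that every node $I$ with $\Delta(I)\ge0$ satisfies
$$\theta\Delta(I)+\beta(I)\ge\theta\lambda(I). \tag{12}$$
This is clear for a leaf. If some child $J$ has $\Delta(J)<0$, then $\beta(I)\ge|I|/(T\ell H)\ge\theta|I|$ by (6). Otherwise (12) follows by induction, summing over the children.

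For a root $I$, abbreviate $x=x(I)$ and $y=y(I)$. We have
$$\theta(\langle y\rangle-x)+\beta(I)\ge\theta\big(\lambda(I)-\nu d-4|x|\mathbf 1_{|x|>b}\big). \tag{13}$$
There are four cases.

- If $|x|>b$, use $\langle y\rangle-x\ge-3|x|$ and $\lambda(I)\le d\le|x|$.
- If $|x|\le b$ and $\Delta(I)<0$, then $\beta(I)\ge4\theta b$ by (6). The left side is at least $\theta b\ge\theta d$.
- If $|x|\le b$ and $y>2b$, the left side is again at least $\theta b$.
- Otherwise $\Delta(I)\ge0$ and $\langle y\rangle\ge y=x+\Delta(I)-\nu d$, so (12) applies.

**Few readings force loose rounds.** Call a work step *read* if a reading is made between its end and the choice of the next report. Whether step $j$ is read is determined before $X_j$ is drawn. If it is not read, the next report is determined as well. In that case, with probability $q^{-2}$ the coin ends the round there. The round is then loose unless $X_j$ falls in a predetermined interval of length $1$, which has probability at most $1-1/e<2/3$.

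The full play has at most $Hq^2$ work steps, and at least $Hq^2/2$ in expectation. Call it *heavy* if more than $Hq^2/4$ of them are read, and let $h$ be the probability of this event. The expected number of unread work steps is at least $Hq^2(\frac14-h)$. So the expected number of loose rounds is at least $H(\frac1{12}-\frac h3)$. With (8), (11) and (13), we obtain
$$\mathbb EW\le1-\frac a{24}+\nu a+\frac{ah}6\le1-\frac a{25}+\frac{ah}6 .$$

Let $\chi$ indicate that the phase is unaudited and heavy. Scores are at least $1/2$, so $\mathbb E[W\chi]\ge h/4$. Hence
$$\mathbb E\big[W(1-a)^\chi\big]\le1-a/25 .$$
This holds in every phase, conditionally on the past. Each reading makes at most one work step read, so at most $P/100$ phases have $\chi=1$. Therefore
$$\mathbb E\prod W\le(1-a/25)^P(1-a)^{-P/100}\le e^{-aP/50}=e^{-20\epsilon}.$$
By (10), the success probability is at most $\frac14-3.7\epsilon$. By (9), this is less than $V-\epsilon$. Theorem 4 follows. ∎

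### 6.4 Matching Bounds

**Corollary 1.** *Let $\epsilon\le\epsilon_0$ and $K\ge(k/\epsilon)^{40}$. Up to factors bounded by a fixed power of $\ln N$:*

1. *$\mathrm{Read}(1,K,\epsilon)$ is of order $\epsilon^{-2}\ln K$.*
2. *$\mathrm{Read}(k,K,\epsilon)$ is of order $k^2\epsilon^{-2}\ln^2K$ whenever $\ln K=O(\Gamma(k,\epsilon))$. This covers fixed $k\ge2$ with $\ln K=O(\epsilon^{1-k})$, and all $k\ge(1+\log_2\ln K)^2$.*

*Proof.* Combine Theorems 2, 3 and 4. The choice $\ell=k$ gives $\Gamma\ge(2^{14}k\epsilon)^{1-k}$. For $\epsilon\le2^{-17}$, the choice $\ell=\lceil\sqrt k\,\rceil$ gives $\Gamma\ge2^{\sqrt k-1}$. ∎

For example, let $\ln K=1/\epsilon$ and $\epsilon\to0$. Then the worst case is $\epsilon^{-3+o(1)}$ readings for one cost and $\epsilon^{-4+o(1)}$ readings for two costs.

## 7 Conclusion

We have shown that an $\epsilon$-optimal early or late scheduler needs to read the accumulated cost only a number of times polynomial in $k$, $1/\epsilon$ and the logarithm of the spread. For small $\epsilon$ and large spread, we determined this number up to powers of $\ln N$ for a single cost, and for several costs in the range of Corollary 1.

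Two ranges remain open. The first is small spread, including uniform CTMDPs with a time bound. There Theorem 3 gives $O(\epsilon^{-2}\ln^7(1/\epsilon))$ readings, but our lower bound does not apply. The second is $k\ge2$ with $\ln K$ much larger than $\Gamma(k,\epsilon)$, where Theorems 2 and 4 do not meet. Our bounds count readings only, and we have not bounded the memory or computation that the scheduler needs between them.

## A Proofs for Section 2

*Proof of Lemma 1.* For $X\sim\mathrm{Exp}(1)$ and $|u|\le1/2$,
$$\ln\mathbb Ee^{u(X-1)}=-u-\ln(1-u)\le u^2. \tag{A1}$$
With $u=\pm1/(2v)$, the process $\exp\big(u\sum_{j\le n}\alpha_j(X_j-1)-u^2\sum_{j\le n}\alpha_j^2\big)$ is therefore a non-negative supermartingale starting at $1$. The maximal inequality bounds the probability in question by $2e^{1/4-t}\le3e^{-t}$. ∎

*Proof of Lemma 2.* The true and fed histories determine each other, so $\delta_j$ is a predictable function of the fed history. The two laws differ only in the conditional distributions of the sojourn times. At step $j$, their relative entropy is $\delta_j-\ln(1+\delta_j)\le\delta_j^2/2$. By the chain rule, the total relative entropy is at most $\eta^2/2$. Pinsker's inequality gives the result. ∎

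## B Proofs for Section 3

*Proof of Lemma 3.* The integrand in (a) equals $-\frac d{dy}\big(e^{-y}f(\mathbf x-y\mathbf u)\big)$, which proves (a).

For (b), note that $\mathcal T_{\mathbf u}$ multiplies the two-sided Laplace transform by $(1-\mathbf u\cdot\mathbf z)e^{\mathbf u\cdot\mathbf z}$. Here the dot is extended bilinearly to $\mathbb C^k$. Hence
$$\int e^{\mathbf z\cdot\mathbf x}f(\mathbf x)\,d\mathbf x=\Pi(\mathbf z)\,e^{\mathbf z\cdot\mathbf z/2},\qquad\Pi(\mathbf z):=\prod_j(1-\mathbf u_j\cdot\mathbf z)e^{\mathbf u_j\cdot\mathbf z}.$$
Fourier inversion on $\operatorname{Re}\mathbf z=\mathbf x$ gives
$$f(\mathbf x)=\varphi(\mathbf x)\,\mathbb E\,\Pi(\mathbf x+i\mathbf W),$$
where $\mathbf W$ is a standard Gaussian vector. For $w\in\mathbb C$,
$$|1-(1-w)e^w|=\Big|w^2\int_0^1te^{tw}\,dt\Big|\le\tfrac12|w|^2e^{|w|}\le|w|^2e^{|w|^2/2}\le e^{|w|^2}-1 .$$
Put $Q(\mathbf x):=\sum_j(\mathbf u_j\cdot\mathbf x)^2$. Expanding the product gives
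$$|\Pi(\mathbf x+i\mathbf W)-1|\le e^{Q(\mathbf x)+Q(\mathbf W)}-1 .$$
Since $(t-2)^+\le2(t/2)^p$ for $t\ge0$, it follows that
$$\frac{f^-(\mathbf x)}{\varphi(\mathbf x)}\le\mathbb E\big(e^{Q(\mathbf x)+Q(\mathbf W)}-2\big)^+\le2^{1-p}e^{pQ(\mathbf x)}\,\mathbb Ee^{pQ(\mathbf W)} .$$
Let $\delta:=\sum_j\|\mathbf u_j\|^2$. The variable $Q(\mathbf W)$ is $\delta$ times a convex combination of squares of standard Gaussian variables. By Jensen's inequality, $\mathbb Ee^{pQ(\mathbf W)}\le(1-2p\delta)^{-1/2}\le\sqrt2$. Integrating against $\varphi$ gives $\int f^-\le2^{2-p}$. ∎
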